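# Optimal Decentralized Anti-coordination with Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must identical agents interact before they can share resources efficiently and fairly? We answer this question in the channel allocation model of Cigler and Faltings. There are $N$ cooperating agents, who start together, and $C\le N$ commonly labelled channels. In each step an agent transmits on or monitors one channel, and receives one noiseless bit.

If $N$ is known, the optimal expected time to reach an efficient and exactly fair correlated equilibrium is
$$\Theta\left(\frac NC+\frac{\log N}{\log\log N}\right).$$
When $N/C=o(\log N/\log\log N)$, it is $(1+o(1))\log N/\log\log N$. In particular, $N$ agents can settle on $N$ channels after hearing far fewer bits than it takes to write down a channel number.

If $N$ is unknown, the same upper bound holds for exact efficiency with any fixed positive tolerance on fairness. Exact fairness then takes $\Theta(N/C+\log N)$ steps, where the lower bound is an average over population sizes. Our lower bounds apply to all learning algorithms and all public coordination signals.

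## 1. Introduction

Agents who run the same program often have to end up doing different things. Radios must pick different channels, and if there are too few channels, they must also take turns. Every step spent on finding such an arrangement wastes capacity, so a designer wants to know how short the search can be.

Cigler and Faltings (2013) showed that very little feedback is needed. Their agents observe a public signal with $K$ values and learn an allocation for each value. With a constant back-off probability and $K\ge2$, they reach an efficient correlated equilibrium in expected time $O(CK\log K\,(C+\log N))$. The outcome approaches fairness as $K$ grows. This bound describes one learning rule. It leaves open how much of the delay is inherent in the problem.

Consider the case $N=C$, where every agent needs her own channel. Random retries seat most of the agents quickly. The difficulty lies in matching the last agents with the last free channels. One natural remedy is to count the agents along a binary tree. Another is to tell each remaining agent where a free channel is. Both take at least about $\log N$ steps: the first because of the height of the tree, and the second because a channel number has $\log N$ bits.

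We show that both obstacles can be avoided. Many agents can monitor one channel, so the seated agents can act as a very shallow counting circuit. An unseated agent also does not need to learn where the vacancy is. She takes a predetermined seat, its owner takes another, and so on until the vacancy is filled. Each agent in this chain needs only two bits, and all the moves happen at once.

We also show that counting cannot be avoided. A perfect allocation certifies that there is no room for one more agent, and such a certificate takes time to produce.

Write $\ell(N)=\log N/\log\log N$. For a fixed population of cooperating agents with a common start and noiseless feedback, our contributions are as follows:

- We give an algorithm that assigns the ranks $0,\dots,N-1$ in expected time $(1+o(1))\ell(N)+O(N/C)$, without knowing $N$. If $N$ is known, the ranks give an efficient and exactly fair correlated equilibrium at once.

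- We prove that every algorithm needs both $(1-o(1))\ell(N)$ and $\Omega(N/C)$ expected steps to reach an efficient and exactly fair outcome. For $N=C$, the bounds apply to efficiency alone.

- If $N$ is unknown, we make all shares fair within a factor $1\pm\varepsilon$ in $\log\min(N,1/\varepsilon)+O(N/C)$ further expected steps. We prove that $\log\min(N,1/\varepsilon)-O(1)$ steps are necessary on average over $N$.

Section 2 gives the model and our tools. Section 3 describes the algorithm, Section 4 analyzes its convergence, and Section 5 treats fairness. Section 6 proves the lower bounds. We discuss related work in Section 7 and conclude in Section 8.

## 2. Preliminaries

Logarithms have base 2. Asymptotic statements refer to $N\to\infty$ and are uniform in $C$ and $\varepsilon$. We read $1/0$ as $\infty$.

### 2.1 The Channel Allocation Game

There are $N\ge2$ agents and $C\le N$ channels, labelled $0,\dots,C-1$. An agent earns 1 if she transmits alone, pays a cost if she collides, and earns 0 if she is quiet.

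A step is *efficient* if every channel has exactly one transmitter. Such an action profile is a pure Nash equilibrium. A public lottery over these profiles is therefore a correlated equilibrium (Aumann, 1974).

**Definition 1.** A *learning algorithm* is a rule that all agents follow from step 1. In each step it selects a channel and decides whether to transmit on it or to monitor it. The agent's feedback is 1 if some *other* agent transmits on that channel, and 0 otherwise. The rule may use the agent's past feedback, her private random string, and the public signals so far. The private strings are independent and identically distributed. The rule may depend on $C$, and also on $N$ if $N$ is *known*.

Thus a transmitter learns whether she collided, and a monitor learns whether the channel is busy. Transmissions carry no messages. Local computation is unrestricted.

For the lower bounds, the signal may be any process that is independent of the private strings and whose law does not depend on $N$. For the upper bounds, we assume that the agents can read from it a uniform integer $k\in\{0,\dots,K-1\}$, for a $K$ of their choice. Independent uniform numbers in $[0,1)$ have this property. The step counter modulo $K$ gives the same long-run shares.

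**Definition 2.** Let $0\le\varepsilon\le1/2$. A run is *$\varepsilon$-fair* if every agent transmits with a limiting frequency in $[(1-\varepsilon)C/N,\,(1+\varepsilon)C/N]$. The *convergence time* $\tau_\varepsilon$ of such a run is the least $T$ such that all steps after $T$ are efficient. We put $\tau_\varepsilon=\infty$ if there is no such $T$, or if the run is not $\varepsilon$-fair.

If $\tau_\varepsilon<\infty$, the shares $X_i$ have Jain index $(\sum_i X_i)^2/(N\sum_i X_i^2)\ge1/(1+\varepsilon^2)$.

### 2.2 Circuits and Graphs

A *circuit* consists of AND and OR gates with any number of inputs. Any wire may negate its value. The *size* counts gates and wires, and the *depth* is the length of a longest path.

A *DNF of width $w$* is an OR of ANDs, each with at most $w$ literals. A *$p$-restriction* independently leaves each variable free with probability $p$, and otherwise fixes it to a uniform bit. We use the switching lemma in its decision tree form.

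**Theorem 1.** (Håstad, 1986; see O'Donnell, 2014, Chapter 4) *There is a constant $c_0\ge4$ such that, under a $p$-restriction, a DNF of width $w$ has no decision tree of depth less than $s$ with probability at most $(c_0pw)^s$.*

We also need the extension of Turán's theorem to cliques.

**Theorem 2.** (Zykov, 1949) *A graph on $qs$ vertices with no clique of size $s+1$ has at most $\binom sr q^r$ cliques of size $r$.*

## 3. Learning Algorithm

The algorithm assigns ranks. It uses neither $N$ nor the signal.

We describe it in *rounds*. A round on $Q$ *virtual channels* is played in $\lceil Q/C\rceil\le1+Q/C$ steps, serving $C$ virtual channels at a time. The number $Q$ will always be known to all agents.

A group *announces* a number, known to its members, by transmitting for each binary digit 1 and staying quiet for each digit 0. Monitors can read it even if the transmissions collide. An empty group announces 0.

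**Stage 1: Naming.** The agents keep a guess $M=2^m$, initially the least power of two that is at least $2^{11}C$. An *attempt* has $R=2\lceil\log m\rceil$ rounds. Round $j$ uses a *frame* of $M/2^j$ virtual channels. We identify the frames with consecutive intervals of $\{0,\dots,M-1\}$.

In each round, every unnamed agent transmits on a uniformly random channel of the frame. If she is alone, its number becomes her *name*. After round $R$, the unnamed agents transmit on channel 0 while the others monitor it. If anyone is unnamed, all names are discarded and the agents try again with $2M$.

From now on, $M$ denotes the final guess. Let $\gamma\ge2$ be an absolute integer constant, fixed in Section 4.3, and put
$$b=3\gamma\lceil\log m\rceil,\qquad B=2^b,\qquad n=M/B,\qquad \Delta=B^{2/3},\qquad W=\Delta n=2^v .$$
Note that $W=M/B^{1/3}\le M/m^\gamma$.

**Stage 2: Local counting.** A *group of level $j$* consists of the agents whose names have a given residue modulo $M/2^j$. Each agent maintains the size of her group and her rank within it. At level 0 these are 1 and 0.

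A group of level $j$ is the union of two groups of level $j-1$. They announce their sizes to each other in $2j$ rounds, and the members of the second add the size of the first to their ranks. All groups do this in parallel, on $M/2^j$ virtual channels.

The agents stop at level $b$, whose $n$ groups we call *blocks*. To *fall back* means to continue to level $m$ instead, which ranks everyone. If $M$ is below a sufficiently large absolute constant, the agents simply run Stage 2 to level $m$.

**Stage 3: Provisional seats.** Let $x_k$ be the size of block $k$. Block 0 announces $x_0$, and everyone sets $x=x_0-\Delta/2$. The agents test whether
$$xn\ge M/m^2\qquad\text{and}\qquad x\le x_k\le x+\Delta\ \text{ for all }k. \tag{1}$$

To do so, each block first learns whether the cyclically next block is empty. This takes one round for the even blocks and one for the odd blocks. Then every agent who knows of a violation or of an empty block transmits on channel 0, while the others monitor it. If (1) fails, they all fall back.

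Otherwise, the agent with rank $j$ in block $k$ takes *seat* $jn+k$. The seats $0,\dots,xn-1$ now have one owner each. The remaining *surplus agents* have distinct seats $xn+s$, with *positions* $s\in\{0,\dots,W-1\}$. It remains to close the gaps between them.

**Stage 4: Shifting.** For $0\le j\le v$ and $0\le z<W$, associate a seat with the *node* $(j,z)$. This is seat $jW+z$ if $j<v$, and seat $xn+z$ if $j=v$. The owners of the first $vW$ seats are called *relays*.

Consider a surplus agent at position $s$, and let $r$ be the number of surplus agents at smaller positions. Her *path* consists of the nodes $(j,z_j)$, where
$$z_j=2^j\lfloor s/2^j\rfloor+(r\bmod 2^j),\qquad j=0,\dots,v. \tag{2}$$
Thus $z_0=s$ and $z_v=r$. We obtain $z_{j+1}$ from $z_j$ by replacing bit $j$ with bit $j$ of $r$.

By the method of Section 4.3, the relay at $(j,z)$ learns two bits: whether her node is on a path, and if so, bit $j$ of that path's $r$. Then the following moves happen simultaneously:

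1. The surplus agent at position $s$ takes the seat of node $(0,s)$.
2. Every relay on a path takes the seat of the next node of that path.

An agent's rank is her final seat number. These moves are only changes of local state, and take no steps.

## 4. Convergence

**Theorem 3.** *The algorithm terminates almost surely, with all agents stopping together and holding distinct ranks $0,\dots,N-1$. Its expected number of steps is at most*
$$(1+o(1))\,\ell(N)+O(N/C).$$

We prove this in three parts:

1. Naming is fast and produces balanced blocks (Lemmas 4 and 5).
2. Shifting closes all gaps (Lemma 6).
3. The relays can be informed within the stated time (Lemmas 7 and 8).

### 4.1 Naming

**Lemma 4.** *The final guess satisfies $M>N$ and $\Pr(M>yN)=O(y^{-3})$ for $y\ge1$. In particular, $E[M]=O(N)$.*

*Proof.* The names are distinct and fewer than $M$ are available, so $M>N$. For the tail bound, it suffices to show that an attempt with $M\ge2^{11}N$ fails with probability at most $1/8$.

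Let $\delta_j$ be the number of unnamed agents after $j-1$ rounds, divided by $M/2^j$. Each of them collides in round $j$ with probability at most $\delta_j$. Hence $E[\delta_{j+1}\mid\delta_j]\le2\delta_j^2$.

Put $\theta_j=2^{-10(3/2)^{j-1}}$, so that $\delta_1\le\theta_1$. If $\delta_j\le\theta_j$, Markov's inequality shows that $\delta_{j+1}>\theta_{j+1}$ has conditional probability at most $2\sqrt{\theta_j}$. These bounds sum to less than $1/8$. Outside these events, at most $\theta_{R+1}M$ agents remain unnamed. This is less than 1, because $(3/2)^R\ge m$. $\square$

**Lemma 5.** *For large $N$, conditionally on any final guess $M\le N\log N$, test (1) passes with probability at least $1-1/N$.*

*Proof.* Condition also on the number of names won in each frame of the last attempt. Permuting the channels within a frame does not change who wins. So the sets of names won in the frames are independent uniform subsets of the given sizes.

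Since $b\ge R$, every frame contains equally many numbers of each residue modulo $n$. Thus $x_k$ is a sum of independent hypergeometric variables, with total mean $N/n$ and total sample size less than $B$. Hoeffding's (1963) bound on the moment generating function holds for sampling without replacement, and gives
$$\Pr\left(|x_k-N/n|\ge\Delta/4\right)\le2e^{-\Delta^2/(8B)}\le2e^{-m^2/8}.$$

With probability at least $1-1/N$, no block has such a deviation. Then $x<x_k<x+\Delta$ for all $k$. Summing over $k$ and using $N\ge M/m$, we get $xn\ge N-W\ge M/m-M/m^2\ge M/m^2$. $\square$

### 4.2 Shifting

The paths in (2) are the classical packing paths of the butterfly network (see Leighton, 1992). Our use of them differs in that each edge is crossed by a different agent.

**Lemma 6.** *Suppose that (1) holds, that $vW\le xn$, and that the relays receive their bits. After Stage 4, each of the seats $0,\dots,N-1$ has exactly one owner.*

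*Proof.* Suppose that two paths meet at level $j$. Their positions lie in one interval of length $2^j$, so their values of $r$ differ by a nonzero amount less than $2^j$. But these values are also congruent modulo $2^j$, a contradiction.

The paths are therefore disjoint, and every seat that a relay leaves is taken by exactly one agent. The paths end at the seats $xn+r$ for $r=0,\dots,N-xn-1$, and all surplus agents have left their old seats. $\square$

### 4.3 Counting over the Channels

**Lemma 7.** *There is an absolute integer $\kappa\ge1$ such that, for large $v$, the bits of all relays can be computed from the $W$ occupancy bits of the positions by a circuit of size at most $Wv^\kappa-vW$ and depth $(1+o(1))v/\log v$.*

*Proof.* Let $S(a)$ be the number of occupied positions below $a$. We first compute every $S(a)$ modulo each prime $q\le4v$.

Put $\beta=\lceil v/\log^2v\rceil$ and $d=\lfloor v/\log^4v\rfloor$. Build a tree on the positions, in their natural order. Its lowest $\beta$ levels are binary. Above them, we join $d$ vertices at a time, allowing one smaller group per level. The height is at most
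$$\beta+\lceil v/\log d\rceil=(1+o(1))v/\log v .$$

We give each vertex a family of gates, each tagged with a residue modulo $q$. Exactly one of them will be true, and its tag will be the sum of the inputs below the vertex. For a leaf, we use the input and its negation, with tags 1 and 0.

For a vertex with children $u_1,\dots,u_h$, create one gate for each tuple $(a_1,\dots,a_h)\in\mathbb Z_q^h$, with tag $\sum_i a_i$. This gate is the AND, over all $i$, of the negations of those gates of $u_i$ whose tag differs from $a_i$. It is true exactly when every $u_i$ has residue $a_i$. So each level of the tree costs a *single* layer of gates.

The binary levels have total size $O(Wq^4)$. Each higher vertex has size $O(dq^{2d})=2^{O(v/\log^3v)}\le2^\beta$. There are at most $W/2^\beta+v$ such vertices, so together they have size $O(W)$.

One more layer of ORs gives $q$ indicators for the residue of each vertex. Every prefix of the positions is a disjoint union of at most $v^2$ subtrees. We add their residues along a binary tree, by the same construction. For each prefix, this takes size $v^{O(1)}$ and depth $O(\log v)$.

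By Chebyshev's estimate, the product of the primes up to $4v$ exceeds $W$ for large $v$. Chinese remaindering therefore gives each $S(a)$ in binary.

Finally, for a node $(j,z)$, put
$$a=2^j\lfloor z/2^j\rfloor,\qquad r=S(a)+\big((z-S(a))\bmod2^j\big).$$
By (2), the node is on a path exactly when $r<S(a+2^j)$, and then $r$ is the number belonging to that path.

Chinese remaindering and this last calculation are standard arithmetic on $O(v)$-bit integers. Each instance has size $v^{O(1)}$ and depth $O(\log^2v)$. The total size is $Wv^{O(1)}$, and the depth is as claimed. $\square$

We fix $\gamma=\kappa+2$. Under (1), we then have $Wv^\kappa\le M/m^2\le xn$. So the first $xn$ seats supply all the relays, and also a separate agent for every wire.

**Lemma 8.** *If (1) holds, the relays can learn their bits in $(1+o(1))v/\log v+O(M/C)$ steps.*

*Proof.* By De Morgan's laws, we may assume that all gates are ORs. Arrange them in layers, with the inputs in layer 0. We may also assume that the last two layers hold the relays' first and second bits, respectively.

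We play one round per layer, with one virtual channel per gate. In round 0, each surplus agent transmits on the channel of her position. The agent assigned to a wire monitors its source gate in that gate's round. If the wire's value, after any negation, is true, she transmits on its target gate in the target's round.

By induction, a channel is busy exactly when its gate is true. The relays monitor their output gates. A layer with $Q$ gates takes at most $1+Q/C$ steps, and there are $O(M)$ gates in all. $\square$

We can now prove Theorem 3. Both Stage 4 and falling back produce correct ranks, and all agents know which of them is used.

Stage 1 has at most $\log(M/C)$ attempts. It takes
$$O\big(M/C+\log(M/C)\log m\big)=O(M/C+\log^2m)$$
steps. Running Stage 2 up to level $h$ takes at most
$$\sum_{j\le h}2j\left(1+\frac{M}{2^jC}\right)=O(h^2+M/C)$$
steps. So Stages 1 to 3 take $O(M/C+\log^2m)$ steps. In every case, the whole run takes $O(M/C+m^2)$ steps.

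Call a run *good* if $M\le N\log N$ and (1) holds. On a good run $v=(1+o(1))\log N$, so Lemma 8 bounds the total time by $(1+o(1))\ell(N)+O(M/C)$. By Lemmas 4 and 5, a run is bad with probability $O(\log^{-3}N)$. Since $m^2\le2\log^2N+2\log^2(M/N)$, the term $m^2$ on bad runs contributes $O(1)$ to the expectation. Finally, $E[M/C]=O(N/C)$. This proves Theorem 3.

## 5. Fairness

Once the agents have ranks, they do not need to learn a separate allocation for each signal value.

**Theorem 9.** *If $N$ is known, the agents can reach an efficient and exactly fair correlated equilibrium with $E[\tau_0]\le(1+o(1))\ell(N)+O(N/C)$.*

*Proof.* After ranking, on signal $k\in\{0,\dots,N-1\}$, channel $c$ is used by the agent with rank
$$(kC+c)\bmod N. \tag{3}$$
These $C$ ranks are distinct, since $C\le N$. Over all pairs $(k,c)$, each rank occurs $C$ times. $\square$

If the number $K$ of signal values is imposed on us, rule (3) gives every agent $\lfloor KC/N\rfloor$ or $\lceil KC/N\rceil$ of them. No assignment of one efficient profile to each signal value is more even.

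**Theorem 10.** *For $0\le\varepsilon\le1/2$, agents who know only $C$ and $\varepsilon$ can reach an efficient, $\varepsilon$-fair correlated equilibrium with*
$$E[\tau_\varepsilon]\le(1+o(1))\ell(N)+\log\min(N,1/\varepsilon)+O(N/C).$$

*Proof.* After ranking, one step tells everyone whether some rank is at least a given number. The agents use this for a binary search for $N-1$ in $[0,M)$. When the current interval is $[y,y+D)$, let $N'=\max(y+1,C)$. Then $C\le N'\le N<N'+D$.

Put $g=\lceil1/\varepsilon\rceil$, and stop as soon as $D=1$ or $gD\le N'$. The second condition holds once $D\le N/(g+1)$. So the search takes at most $\log(M/N)+\log\min(N,1/\varepsilon)+O(1)$ steps, and $E[\log(M/N)]=O(1)$.

If $D=1$, everyone knows $N$ and uses (3). Otherwise, the agents play one round on $D\le N$ virtual channels. The agent of rank $N'+e$, if she exists, transmits on channel $e$. The agents of ranks $eg,\dots,eg+g-1$, all below $N'$, monitor it.

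From then on, the agents read from the signal a uniform pair $(k,h)\in\{0,\dots,N'-1\}\times\{0,\dots,g\}$. They apply (3) with $N'$ in place of $N$, with one change. If agent $N'+e$ exists and $h<g$, she acts in place of agent $eg+h$.

Every step is efficient, and every share is $C/N'$ or $\frac g{g+1}\,C/N'$. Since $N'\le N\le(1+1/g)N'$, both values lie within a factor $1\pm\varepsilon$ of $C/N$. $\square$

## 6. Lower Bounds

The lower bounds rest on one observation. During efficient play, every transmission succeeds and every monitored channel is busy. So an agent gains no information from her feedback after convergence.

Fix $T$ and the entire signal sequence.

**Definition 3.** For a private string $\omega$ and a history $h\in\{0,1\}^T$, the *schedule* $\sigma(\omega,h)$ is the set of pairs $(t,c)$ with $t>T$ at which the agent would transmit if her first $T$ feedback bits were $h$, all her later transmissions succeeded, and all channels she later monitored were busy. A schedule is *adequate* if it has a limiting frequency of at least $(1-\varepsilon)C/N$.

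**Lemma 11.** *If $\tau_\varepsilon\le T$, the schedules of the $N$ agents are adequate and pairwise disjoint. Any family of pairwise disjoint adequate schedules has at most $N+2\varepsilon N$ members.*

*Proof.* If $\tau_\varepsilon\le T$, induction on $t$ shows that the schedules describe the actual transmissions after step $T$. This gives the first claim. For the second, the frequencies of disjoint schedules sum to at most $C$, and $1/(1-\varepsilon)\le1+2\varepsilon$. $\square$

### 6.1 Few Channels

**Theorem 12.** *For every algorithm and every $\varepsilon\le1/2$, even if $N$ is known,*
$$\Pr(\tau_\varepsilon\le T)\le3^{CT}e^{-(N-1)/4}.$$
*Consequently, $E[\tau_\varepsilon]=\Omega(N/C)$.*

*Proof.* A *transcript* records, for each channel and each of the first $T$ steps, whether there were zero, one or more transmitters. There are $3^{CT}$ transcripts. The transcript and an agent's private string together determine her history, and hence her schedule.

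Fix a candidate transcript and apply this map to independent private strings, without conditioning on the transcript occurring. We get independent, identically distributed schedules. Let $\rho$ be the probability that $N$ of them are adequate and pairwise disjoint.

Draw $2Nq$ such schedules, and join two by an edge if they are adequate and disjoint. By Lemma 11, there is no clique of size $2N+1$. Taking expectations in Theorem 2 gives $\rho\binom{2Nq}N\le\binom{2N}Nq^N$. Letting $q\to\infty$,
$$\rho\le\prod_{j=0}^{N-1}\left(1-\frac j{2N}\right)\le e^{-(N-1)/4}.$$

A union bound over transcripts, followed by averaging over the signals, proves the inequality. For $T=\lfloor(N-1)/(9C)\rfloor$, its right-hand side is at most $e^{-1/8}$. This gives the bound on the expectation. $\square$

### 6.2 The Cost of Counting

**Theorem 13.** *There is a constant $c_1$ such that the following holds for large $N$, all $C\le N$, all $\varepsilon\le1/2$ and every algorithm, even if $N$ is known. If*
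$$T\le\frac{\log\min(N,1/\varepsilon)}{\log\log N+c_1}-2,$$
*then $\Pr(\tau_\varepsilon\le T)\le1/N$.*

We treat the presence of each agent as an input bit, and apply one random restriction per step. This follows the strategy that Beame and Håstad (1989) used for parallel machines.

*Proof.* Put $s=\lceil6\log N\rceil$, $p=1/(8c_0s)$ and $\pi=p^{T+1}$. Choose $c_1$ so that $\log(1/p)\le\log\log N+c_1$. The assumption on $T$ gives $T+1\le\log N$ and $p^{T+2}\ge\max(\varepsilon,1/N)$. Hence
$$\pi\ge8s\max(\varepsilon,1/N)\ge4\varepsilon+4s/N. \tag{4}$$

Take a pool of $2N$ agents, all running the rule designed for $N$ agents. For now, fix their private strings and the signals. A vector $y\in\{0,1\}^{2N}$ specifies who is present. Absent agents receive feedback as usual, but nobody hears their transmissions.

Let $F(y)=1$ if the schedules of the present agents after $T$ steps are adequate and pairwise disjoint, and $F(y)=0$ otherwise. By Lemma 11,
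$$F(y)=1\quad\Longrightarrow\quad|y|\le N+2\varepsilon N. \tag{5}$$

*Simplifying $F$.* The *state* of agent $i$ consists of $y_i$ and her history. We maintain the following invariant: after $t$ successive $p$-restrictions, the state of each agent after $t$ steps is computed by a decision tree of depth at most $2s$. It holds for $t=0$.

Suppose that it holds for $t$. Let $G_{i,c}$ say that a present agent other than $i$ transmits on $c$ in step $t+1$. Each agent's action is a function of her state, so $G_{i,c}$ is a DNF of width $2s$. Apply another $p$-restriction.

- By Theorem 1, each $G_{i,c}$ acquires a tree of depth at most $s$, except with probability $2^{-s}$.
- Each state tree has at most $4^s$ paths, and a path keeps $s$ or more free variables with probability at most $4^sp^s$. So the tree shrinks to depth at most $s$, except with probability $(16p)^s\le2^{-s}$.

If all these events occur, we compute the new state of agent $i$ as follows. We run her state tree, which determines her channel $c$, and then we run the tree of $G_{i,c}$. This restores the invariant.

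After $T$ steps, $F=0$ exactly when one present agent has an inadequate schedule or two present agents have intersecting schedules. So the negation of $F$ is a DNF of width $4s$. One last restriction gives $F$ a tree of depth at most $s$, except with probability $2^{-s}$.

Each step involves $2N+2NC\le4N^2$ events, and the restrictions compose to a $\pi$-restriction. Therefore a $\pi$-restriction leaves $F$ without a tree of depth at most $s$ with probability at most
$$4(T+1)N^22^{-s}\le4N^{-4}\log N. \tag{6}$$

*Success prevents simplification.* Now let the private strings and the signals be random. Generate the restriction by drawing a uniform $y$ and, independently, freeing each coordinate with probability $\pi$.

We have $|y|=N$ with probability at least $1/(2N+1)$. Given such a $y$, the present agents perform an ordinary run, so $F(y)=1$ with probability at least $\Pr(\tau_\varepsilon\le T)$. The number of free coordinates with $y_i=0$ is then binomial with mean $N\pi\ge8$, independently of the run. By Chebyshev's inequality and (4), it is at least $N\pi/2\ge2\varepsilon N+2s$ with probability at least $1/2$.

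Suppose that these three events occur, and that the restricted $F$ has a tree of depth at most $s$. The tree accepts $y$, yet it leaves more than $2\varepsilon N$ of the free zeros unread. Changing them to ones gives an accepted input that contradicts (5). Comparing with (6),
$$\frac{\Pr(\tau_\varepsilon\le T)}{4N+2}\le4N^{-4}\log N .$$
This proves the theorem for large $N$. $\square$

### 6.3 Unknown Population Size

**Theorem 14.** *Let the algorithm not depend on $N$, let $\varepsilon\le1/2$, and let $N_0\ge\max(C,2)$. The average of $E[\tau_\varepsilon]$ over $N_0\le N<2N_0$ is at least $\log(1/\eta)-2$, where $\eta=8\varepsilon+1/N_0$.*

*Proof.* Use the same signals, and the same private string for one agent, for all values of $N$. She has at most $2^T$ possible schedules.

If one frequency is $\varepsilon$-fair for two sizes $N_1\le N_2$ in the range, then $N_2/N_1\le(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. So each schedule serves at most $8\varepsilon N_0+1$ sizes. The average of $\Pr(\tau_\varepsilon\le T)$ is therefore at most $2^T\eta$.

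We may assume that $\eta\le1$. With $J=\lfloor\log(1/\eta)\rfloor$, the average expectation is at least $\sum_{T=0}^{J-1}(1-2^T\eta)\ge J-1$. $\square$

Combining Theorems 9, 10, 12, 13 and 14 gives our main result.

**Theorem 15.** *Consider the least expected time to reach an efficient and exactly fair outcome with $N$ agents and $C\le N$ channels.*

1. *If $N$ is known, it is $\Theta(N/C+\ell(N))$. If moreover $N/C=o(\ell(N))$, it is $(1+o(1))\ell(N)$.*
2. *If $N$ is unknown and we average over $N_0\le N<2N_0$, with $N_0\ge C$, it is $\Theta(N_0/C+\log N_0)$. If moreover $N_0/C=o(\log N_0)$, it is $(1+o(1))\log N_0$.*

When $N=C$, efficient play is automatically fair, and the ranks can serve directly as channels. So the optimal time to settle on a pure Nash equilibrium of that game is $(1+o(1))\log N/\log\log N$.

## 7. Related Work

The model, and the use of a public signal to rotate among equilibria, are due to Cigler and Faltings (2013). Danassis and Faltings (2019) add quotas and a signal with $\lceil N/C\rceil$ values, and prove convergence in $O(N(\log\lceil N/C\rceil+1)(\log N+C))$ expected steps. They also treat incentives, which we do not. The dispersion games of Grenager, Powers, and Shoham (2002) pose a similar problem without the fairness requirement.

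In multi-player bandits, the standard seating procedure is musical chairs (Rosenski, Shamir, & Szlak, 2016), which takes at least linear time when $N=C$. Boursier and Perchet (2019) use deliberate collisions to assign ranks and to send bits. Their survey (Boursier & Perchet, 2024) describes later variants. Zhang, Combes, and Yang (2026) study how fast the error probability of anonymous symmetry breaking can decay with time.

The closest upper bounds come from distributed computing. Nakano and Olariu (2000) rank anonymous radio stations in $O(N/C)$ steps when $C=O(N/\log N)$, in a model where packets carry messages. This gives $O(N/C+\log N)$ in general. Theorem 3 goes below the logarithmic term, and does so with binary feedback. Alistarh, Denysyuk, Rodrigues, and Shavit (2014) obtain exact ranks in $O(\log\log N)$ rounds, but there each process hears from every other process in each round.

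Chlebus, De Marco, and Talo (2015) rank anonymous shared-memory processors in $O(\log N)$ expected time. Their entropy bound of $\Omega(N/C)$ for $C$ memory cells is a precursor of Theorem 12. They also state an $\Omega(\log N)$ lower bound for their model, which we do not use. A machine with arbitrary concurrent writes can emulate our feedback with small error by comparing long random tags. In view of Theorem 3, that bound therefore appears to need an additional restriction.

Several of our ingredients are classical. Stage 1 is a form of loose renaming with shrinking batches (Alistarh, Aspnes, Giakkoupis, & Woelfel, 2013). The order $\log N/\log\log N$ is familiar from prefix sums (Cole & Vishkin, 1989) and parity (Beame & Håstad, 1989) on concurrent-write machines. The single layer per level in Lemma 7 adapts the usual construction of small-depth parity circuits.

Processors in these machines have identifiers and read whole words. Our agents have no identifiers, and when $N=C$ they stop before they could read one word of $\log N$ bits. The provisional seats and the simultaneous shift are what make fast counting usable under these conditions.

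## 8. Conclusions

We determined, for every number of channels $C\le N$, the order of the time that identical agents need to reach an efficient and exactly fair allocation from binary feedback. When channels are plentiful, we also determined the leading constant. The delay has three sources. Distinguishing the agents takes $\Theta(N/C)$ steps. Counting them collectively takes about $\log N/\log\log N$ steps. If the population size is unknown, letting each agent learn her exact share takes about $\log N$ steps.

Our results are asymptotic. The constants in the lower-order terms are large, and we do not claim that the algorithm outperforms simple back-off in small networks. We also assumed a fixed population, reliable feedback and cooperation. Whether the same speed is possible for self-interested agents remains to be studied.
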